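# LOW RANK MATRIX ESTIMATION AND THE $n^{3/4}$ PENALTY BARRIER FOR BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

ABSTRACT. In low rank multivariate regression, the Perturbation Bootstrap centered at a thresholded nuclear norm penalized estimator is known to be consistent for penalties $\lambda_n=O(n^{1/2})$. We ask how large the penalty may be, and whether thresholding is what makes the inference valid. Unless the column space of the coefficient matrix is invariant under the limiting Gram matrix, we show that this Bootstrap is consistent if and only if $\lambda_n=o(n^{3/4})$. The same condition characterizes the validity of its prediction norm confidence region, with or without thresholding. Omitting the threshold can only make the region conservative. At the rate $n^{3/4}$ the region undercovers by an explicit amount, and beyond that rate its coverage tends to zero. The cause is a rotation of the singular vectors, which no consistent adjustment of the singular values and no choice of Bootstrap penalty can undo. The one-standard-error rule, with which the method was proposed, falls exactly on the barrier, and beyond it when the errors have infinite fourth moment. Centering at the thresholded least squares estimator restores validity for all $\lambda_n=o(n)$ and for that rule.

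*Key words and phrases.* Coverage probability, Multivariate regression, Nuclear norm, One-standard-error rule, Perturbation Bootstrap, Polar factor.

## 1. INTRODUCTION

Let an $n\times T$ response matrix follow the model
$$Y=XA+E, \tag{1.1}$$
with a non-random $n\times p$ design $X$ and a coefficient matrix $A$ of unknown low rank. The dimensions $p$ and $T$ stay fixed as $n\to\infty$. Writing $\|\cdot\|_*$ for the sum of the singular values, the nuclear norm penalized (hereafter NNP) estimator is
$$\tilde A_n=\arg\min_{B\in\mathbf R^{p\times T}}\big\{\|Y-XB\|_F^2+\lambda_n\|B\|_*\big\}. \tag{1.2}$$

Bach (2008) obtained its limit law when $\lambda_n\asymp n^{1/2}$, and showed that the rank is then misidentified with positive limiting probability. His results also give rank consistency in (1.1) when $n^{1/2}\ll\lambda_n\ll n$. Recently, Choudhury, Das and Chatterjee (2026) (hereafter CDC) developed a Perturbation Bootstrap (hereafter PB) for $\tilde A_n$. They argue that centering at $\tilde A_n$ may fail. They therefore delete its small singular values, and prove that the resulting PB is consistent when $n^{-1/2}\lambda_n$ converges. This parallels the Lasso theory of Knight and Fu (2000) and Chatterjee and Lahiri (2010, 2011).

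In their simulations, however, CDC choose the penalty by the one-standard-error rule of Breiman et al. (1984). For the Lasso, Choudhury and Das (2025) showed that the minimizer of the cross-validation error is $O_P(n^{1/2})$, but the one-standard-error rule deliberately selects a larger value. This suggests the following question.

*For which penalties does PB give valid inference, and is thresholding what decides it?*

For a sign consistent Lasso, the leading bias depends on the parameter only through its signs. The Bootstrap can then reproduce the bias even when it dominates the noise; see Das, Chatterjee and Lahiri (2019) for that regime. For the nuclear norm, the signs are replaced by the polar factor of $A$, and this factor moves under shrinkage.

In this paper, we answer the question for all non-random penalty sequences, under a condition on $A$ that holds generically for non-isotropic designs. There are two critical rates (cf. Theorems 3.1–3.3). At $n^{1/2}$ the unthresholded PB is inconsistent, but its prediction norm region is strictly conservative. At $n^{3/4}$ both versions are inconsistent, and both undercover. Thus, for this region, thresholding removes a failure that does not endanger coverage and leaves in place one that does. Theorem 4.1 gives the limiting coverage under the one-standard-error rule. Proposition 5.1 rules out two natural remedies, and Theorem 5.1 provides one that works.

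Several of the ideas have precedents. That a plug-in estimate of a bias of order $t$ errs by order $t^2$ is familiar (cf. Hall (1992)). Cavaliere et al. (2024) study Bootstraps that fail to reproduce an asymptotic bias. Samworth (2003) showed that an inconsistent Bootstrap can outperform its consistent modifications. Resampling around a separately tuned pilot appears in Härdle and Marron (1991), and Liu and Yu (2013) resample around a refitted Lasso. Our proofs use the description of the estimation error through the subdifferential (cf. Oymak and Hassibi (2016)) and a special case of the sensitivity analysis of Lewis (2002). To our knowledge, the characterization of admissible penalties and the coverage results are new.

Section 2 fixes the notation and conditions, and Section 3 treats non-random penalties. Section 4 deals with the one-standard-error rule, and Section 5 with the remedy. All proofs are in the Appendix.

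## 2. NOTATIONS AND REGULARITY CONDITIONS

Let $X_i,Y_i,E_i$ denote the rows of $X,Y,E$. Put $C_n=n^{-1}X^\top X$, and let $\hat A_n$ be the least squares estimator. The following conditions are in force throughout.

- (C.1) The entries $\varepsilon_{ij}$ of $E$ are i.i.d. with mean $0$, variance $\sigma^2>0$ and $\mathbf E|\varepsilon_{11}|^3<\infty$.
- (C.2) $n^{-1}\sum_{i=1}^n\|X_i\|^4=O(1)$.
- (C.3) $C_n\to C$, a positive definite matrix.
- (C.4) $1\le r<\min(p,T)$, where $r=\operatorname{rank}(A)$.

Compared with CDC, we require one more moment of the design, but we allow repeated singular values.

Write the reduced SVD as $A=U\Sigma V^\top=\sum_{j\le r}\sigma_ju_jv_j^\top$. Complete the $u_j$ to an orthonormal basis of $\mathbf R^p$, set $\sigma_k=0$ for $k>r$, and put $Q=I_p-UU^\top$. For positive definite $M$, let $\langle B,B'\rangle_M=\operatorname{tr}(B^\top MB')$, with norm $\|\cdot\|_M$. Define
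$$\Delta=C^{-1}UV^\top,\qquad \Gamma(M)=M^{-1}QM^{-1}U\Sigma^{-1}V^\top,\qquad\Gamma=\Gamma(C),$$
$$\delta=\|\Delta\|_C,\qquad \gamma=\langle\Gamma,\Delta\rangle_C=\sum_{j=1}^r\frac{\|QC^{-1}u_j\|^2}{\sigma_j}.$$
The conditions $\Gamma\ne0$ and $\gamma>0$ are equivalent. Both say that the column space of $A$ is not invariant under $C$. Unless $C$ is a multiple of the identity, this holds for almost every column space. In particular, it holds with probability one in the simulation design of CDC.

The matrices of rank $r$ form a smooth manifold $\mathcal M$, whose tangent space at $A$ is
$$\mathcal T=\{H:QH(I_T-VV^\top)=0\}.$$
Note that $\Delta\in\mathcal T$. Let $\mathcal P$ and $\mathcal P^\perp$ be the projections onto $\mathcal T$ and $\mathcal T^\perp$, orthogonality being with respect to $\langle\cdot,\cdot\rangle_C$. Let $Z$ be a $p\times T$ matrix with i.i.d. $N_p(0,\sigma^2C^{-1})$ columns. It is isotropic for this inner product, so $\mathcal PZ$ and $\mathcal P^\perp Z$ are independent. We use three scalings of the penalty:
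$$t_n=\frac{\lambda_n}{2n},\qquad s_n=\sqrt n\,t_n,\qquad \ell_n=\sqrt n\,t_n^2=\frac{\lambda_n^2}{4n^{3/2}}.$$

**The Bootstrap.** Let $G_i^*$ be i.i.d. non-negative weights, independent of the data, with mean $\mu>0$, variance $\mu^2$ and finite third moment. Put $\xi_i=G_i^*/\mu-1$. Given a center $\check A_n$, let $\check A_n^*$ be the estimator (1.2) computed from
$$Y_i^*=X_i\check A_n+\xi_i(Y_i-X_i\check A_n).$$
The same penalty is used at both stages, except in Proposition 5.1.

Let $B^{(\mathrm{thr})}$ be obtained from $B$ by setting to zero the singular values not exceeding $a_n$, where $a_n\to0$ and $\sqrt n\,a_n\to\infty$. The *naive PB* has center $\tilde A_n$, and the *thresholded PB* of CDC has center $\tilde A_n^{(\mathrm{thr})}$. Put
$$R_n=\sqrt n(\tilde A_n-A),\qquad R_n^*=\sqrt n(\check A_n^*-\check A_n).$$
Let $\rho$ be the Prokhorov metric and $\mathcal L_*$ the conditional law given the data. PB is *consistent* if $\rho(\mathcal L_*(R_n^*),\mathcal L(R_n))\xrightarrow{P}0$. We write $\xrightarrow{d_*}$ for convergence of conditional laws in $\rho$, in probability.

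**Confidence sets.** Fix $\alpha\in(0,1)$, and let $c_n^*$ be the conditional $(1-\alpha)$ quantile of $\|R_n^*\|_{C_n}$. The PB region in the prediction norm is
$$\mathcal E_n=\{B:\|X(\tilde A_n-B)\|_F\le c_n^*\}.$$
For a real functional $\phi$, let $q_a^*$ be the conditional $a$ quantile of $\sqrt n\{\phi(\check A_n^*)-\phi(\check A_n)\}$. The interval used by CDC is
$$\mathcal I_n=\big[\phi(\tilde A_n)-n^{-1/2}q^*_{1-\alpha/2},\ \phi(\tilde A_n)-n^{-1/2}q^*_{\alpha/2}\big].$$
Finally, $\Phi$ is the standard normal distribution function and $z_a=\Phi^{-1}(a)$.

## 3. MAIN RESULTS ON THE RANGE OF VALIDITY OF PB

In this section $\lambda_n$ is non-random. We begin with consistency.

**Theorem 3.1.** *(a) Let $\lambda_n=o(n)$. The thresholded PB is consistent if and only if $\ell_n\Gamma(C_n)\to0$. The naive PB is consistent if and only if, in addition, $n^{-1/2}\lambda_n$ has no limit point in $(0,\infty)$.*

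*(b) If $\Gamma\neq0$, then (a) holds with no restriction on $\lambda_n$. In particular, the thresholded PB is consistent if and only if $\lambda_n=o(n^{3/4})$.*

*(c) If $\ell_n\to\ell\in(0,\infty)$, there are non-random matrices $b_n$ such that, for both versions,*
$$R_n-b_n\xrightarrow{d}\mathcal PZ,\qquad R_n^*-b_n\xrightarrow{d_*}\mathcal PZ+\ell\,\Gamma .$$

The proof is in Section C.1. To see the mechanism, note that the penalty moves $A$ to approximately $A-t_n\Delta$. When $\Gamma\ne0$, this tilts the column space by an angle of order $t_n$. PB evaluates the bias at the tilted matrix, and so gets it wrong by approximately $t_n^2\Gamma$. That error reaches the noise level $n^{-1/2}$ when $\lambda_n\asymp n^{3/4}$.

Inconsistency alone does not say whether a confidence region is too large or too small. The next theorem shows that the two failures go in opposite directions.

**Theorem 3.2.** *The coverage $\mathbf P(A\in\mathcal E_n)$ has the following limits.*

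| Penalty | Naive PB | Thresholded PB |
|---|---|---|
| $s_n\to0$ | $1-\alpha$ | $1-\alpha$ |
| $s_n\to s\in(0,\infty)$ | strictly above $1-\alpha$ | $1-\alpha$ |
| $s_n\to\infty$ and $\ell_n\to0$ | $1-\alpha$ | $1-\alpha$ |
| $\ell_n\to\ell\in(0,\infty)$ | $\Phi\big(z_{1-\alpha}-\frac{\ell\gamma}{\sigma\delta}\big)$ | $\Phi\big(z_{1-\alpha}-\frac{\ell\gamma}{\sigma\delta}\big)$ |
| $\ell_n\to\infty$ and $\Gamma\ne0$ | $0$ | $0$ |

*Hence, if $\Gamma\ne0$, either version satisfies $\liminf_n\mathbf P(A\in\mathcal E_n)\ge1-\alpha$ if and only if $\lambda_n=o(n^{3/4})$.*

The proof is in Section C.2. The first two entries of the last column are the case covered by CDC. The conservative entry rests on a pathwise inequality that is specific to the prediction norm, and we do not claim it for other regions. The undercoverage, on the other hand, extends to intervals.

Let $\phi$ be twice continuously differentiable near $A$, and define
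$$\tau_\phi^2=\operatorname{Var}\big(D\phi(A)[\mathcal PZ]\big),\qquad m_\phi=D\phi(A)[\Gamma]+D^2\phi(A)[\Delta,\Delta].$$
We always assume $\tau_\phi>0$. Put $\psi(x)=\Phi(x+z_{1-\alpha/2})-\Phi(x-z_{1-\alpha/2})$, so that $\psi(x)<1-\alpha$ for $x\ne0$.

**Theorem 3.3.** *Let $n^{1/2}\ll\lambda_n\ll n$, and consider either version of PB.*

*(a) If $\ell_n\to\ell<\infty$, then $\mathbf P(\phi(A)\in\mathcal I_n)\to\psi(\ell m_\phi/\tau_\phi)$. If $\ell_n\to\infty$ and $m_\phi\ne0$, the limit is $0$.*

*(b) If $\phi=\sigma_j(\cdot)$ and $\sigma_j$ is positive and simple, then*
$$\tau_\phi^2=\sigma^2u_j^\top C^{-1}u_j,\qquad m_\phi=2\sum_{k\le p,\ k\ne j}\frac{(u_k^\top C^{-1}u_j)^2}{\sigma_j-\sigma_k}.$$

The proof is in Section C.3. For the entry $\phi(B)=B_{ij}$ we have $m_\phi=\Gamma_{ij}$. For a simple largest singular value, $m_\phi>0$ unless $u_1$ is an eigenvector of $C$.

## 4. BOOTSTRAP UNDER THE ONE-STANDARD-ERROR RULE

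Fix $K\ge2$, and split the observations into non-random folds $I_1,\dots,I_K$ of size $n_0=n/K$. We add one condition.

- (C.5) For every $k$, we have $n_0^{-1}\sum_{i\in I_k}X_i^\top X_i\to C$ and $n_0^{-1}\sum_{i\in I_k}X_i-n^{-1}\sum_{i=1}^nX_i\to0$. Also, $\kappa^2:=\operatorname{Var}(\varepsilon_{11}^2)\in(0,\infty]$.

Let $\tilde A_{n,-k}(\lambda)$ be the estimator (1.2) computed without fold $k$, and put
$$\mathrm{CV}_k(\lambda)=n_0^{-1}\sum_{i\in I_k}\|Y_i-X_i\tilde A_{n,-k}(\lambda)\|^2.$$
Let $\mathrm{CV}(\lambda)$ and $\mathrm{SD}(\lambda)$ be the mean and sample standard deviation of these $K$ numbers. Let $\lambda_{\min}$ minimize $\mathrm{CV}$ over $[0,2\|X^\top Y\|_{\mathrm{op}}]$. Over the same range, and for a fixed $\omega>0$, define
$$\hat\lambda_n=\max\{\lambda:\mathrm{CV}(\lambda)\le\mathrm{CV}(\lambda_{\min})+\omega\,\mathrm{SD}(\lambda_{\min})\}.$$

CDC take $\omega=1$, while the usual convention is $\omega=K^{-1/2}$. They search a grid starting at $0.001\|X^\top Y\|_{\mathrm{op}}$. Asymptotically this would force a penalty of order $n$ and an inconsistent estimator, so we use the whole interval. The selected value is reused at the Bootstrap stage. We do not study repeating the cross-validation within each resample.

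**Theorem 4.1.** *Assume (C.5), take $\lambda_n=\hat\lambda_n$, and consider either version of PB. Then $s_n\xrightarrow{P}\infty$, $t_n\xrightarrow{P}0$ and $\mathbf P(\tilde A_n^{(\mathrm{thr})}=\tilde A_n)\to1$.*

*(a) Suppose $\kappa<\infty$. With $\chi_{K-1}$ a chi variable on $K-1$ degrees of freedom, put*
$$\Lambda=\omega\,(1-K^{-1})^{3/2}\,\frac{\kappa\sqrt T}{\delta^2}\,\chi_{K-1}.$$
*Then $\ell_n\xrightarrow{d}\Lambda$, and*
$$\mathbf P(A\in\mathcal E_n)\to\mathbf E\,\Phi\Big(z_{1-\alpha}-\frac{\Lambda\gamma}{\sigma\delta}\Big),\qquad \mathbf P(\phi(A)\in\mathcal I_n)\to\mathbf E\,\psi\Big(\frac{\Lambda m_\phi}{\tau_\phi}\Big).$$
*These limits are below $1-\alpha$ when $\Gamma\ne0$ and when $m_\phi\neq0$, respectively.*

*(b) Suppose $\kappa=\infty$. Then $\ell_n\xrightarrow{P}\infty$. The two coverages tend to $0$ when $\Gamma\ne0$ and when $m_\phi\ne0$, respectively.*

The proof is in Section C.4. The order of $\hat\lambda_n$ comes from an elementary balance. For finite $\kappa$, the rule raises the squared bias, of order $t_n^2$, to a standard error of order $n^{-1/2}$. The same balance defines the barrier in Theorem 3.1.

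**Remark 4.1.** Let $p=T=2$ and $A=\operatorname{diag}(a,0)$ with $a>0$. Take standard normal errors, and let $C$ have unit diagonal and off-diagonal entry $1/2$. Then $\delta^2=4/3$ and $\gamma=4/(9a)$. With ten folds, the nominal 90% region has limiting coverage $\mathbf E\,\Phi(z_{0.9}-c\,\omega\chi_9/a)$, where $c=0.9^{3/2}/\sqrt3$.

At $a=1$, this is about $0.44$ for $\omega=1$ and about $0.79$ for $\omega=10^{-1/2}$. It tends to $0$ as $a\downarrow0$ and to $0.9$ as $a\to\infty$. The loss can therefore be small for strong signals, and these limits need not conflict with the finite sample tables of CDC.

## 5. BOOTSTRAP APPROXIMATION BEYOND THE BARRIER

One might try to correct the singular values of the center, or to retune the penalty at the Bootstrap stage. Neither helps, even in combination.

**Proposition 5.1.** *Let $\Gamma\ne0$, and let $\lambda_n=o(n)$ be non-random with $\limsup_n\ell_n>0$. Take the center $\check A_n=\sum_{j\le r}g_{j,n}\tilde u_j\tilde v_j^\top$, where $(\tilde u_j,\tilde v_j)$ are the leading singular pairs of $\tilde A_n$ and $g_{j,n}\xrightarrow{P}\sigma_j$. Then PB is inconsistent for every Bootstrap penalty $\lambda_n^*$ that is a function of the data.*

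The proof is in Section C.5. It is the singular vectors that must be replaced, and thresholding the least squares estimator suffices.

**Theorem 5.1.** *Center PB at $\hat A_n^{(\mathrm{thr})}$.*

*(a) For every non-random $\lambda_n=o(n)$, PB is consistent and $\mathbf P(A\in\mathcal E_n)\to1-\alpha$.*

*(b) Let $\lambda_n$ be any data dependent penalty with $s_n\xrightarrow{P}\infty$ and $t_n\xrightarrow{P}0$. Under (C.5) this includes $\hat\lambda_n$, whether or not $\kappa$ is finite. Then $\mathcal E_n$ and $\mathcal I_n$ have limiting coverage $1-\alpha$, and $\sqrt n\,\mathrm{length}(\mathcal I_n)\xrightarrow{P}2\tau_\phi z_{1-\alpha/2}$.*

The proof is in Section C.6. A large penalty enlarges $\mathcal E_n$, but it costs nothing in the first order length of $\mathcal I_n$. Indeed, when $s_n$ converges, Lemma B.1 shows that the limit of $\sqrt n\{\phi(\tilde A_n)-\phi(A)\}$ is $N(0,\tau_\phi^2)$ plus an independent term. No interval shorter than $2\tau_\phi z_{1-\alpha/2}$ has probability $1-\alpha$ under such a law.

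## APPENDIX A. REQUISITE LEMMAS

The symbols $o_P$ and $O_P$ refer to the joint law of the data and the weights. By Markov's inequality, adding an $o_P(1)$ term changes a conditional law by $o_P(1)$ in $\rho$. We abbreviate "with probability tending to one" as w.h.p.

For a reduced SVD $B=U_B\Sigma_BV_B^\top$, let $\operatorname{pol}(B)=U_BV_B^\top$, with $\operatorname{pol}(0)=0$. This map is smooth on $\mathcal M$. Put $\mathcal N_B=\{N:B^\top N=0,\ NB^\top=0\}$, so that $\mathcal T^\perp=C^{-1}\mathcal N_A$. By Watson (1992),
$$\partial\|B\|_*=\{\operatorname{pol}(B)+N:\ N\in\mathcal N_B,\ \|N\|_{\mathrm{op}}\le1\}. \tag{A.1}$$

We also use the *convexity lemma*, a standard consequence of Theorem 10.8 of Rockafellar (1970). It states that if finite convex functions on a Euclidean space converge pointwise to a finite function with a unique minimizer, then their minimizers converge to that minimizer.

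Define
$$F_{t,M}(B)=\arg\min_D\big\{\tfrac12\|D-B\|_M^2+t\|D\|_*\big\},\qquad F_{\infty,M}=0 .$$
Completing the square in (1.2) gives
$$\tilde A_n=F_{t_n,C_n}(A+n^{-1/2}Z_n),\qquad \check A_n^*=F_{t_n,C_n}(\check A_n+n^{-1/2}Z_n^*), \tag{A.2}$$
where
$$Z_n=n^{-1/2}C_n^{-1}X^\top E,\qquad Z_n^*=n^{-1/2}C_n^{-1}\sum_i\xi_iX_i^\top(Y_i-X_i\check A_n).$$

**Lemma A.1** (The NNP map). *Let $D=F_{t,M}(B)$ and $D'=F_{t,M}(B')$, with $t<\infty$.*

*(i) $D$ is characterized by $M(B-D)\in t\,\partial\|D\|_*$. In particular, $\|M(B-D)\|_{\mathrm{op}}=t$ if $D\ne0$.*

*(ii) $\|D-D'\|_M^2+\|(B-D)-(B'-D')\|_M^2\le\|B-B'\|_M^2$.*

*(iii) The row space of $D$ is contained in that of $B$.*

*(iv) $F$ is jointly continuous in $(t,M,B)$, including at $t=\infty$.*

*Proof.* Part (i) is the optimality condition together with (A.1). Monotonicity of the subdifferential gives $\langle(B-D)-(B'-D'),D-D'\rangle_M\ge0$, which is (ii). Projecting the rows of $D$ onto the row space of $B$ increases neither term of the criterion, so uniqueness gives (iii). Part (iv) follows from the convexity lemma and the fact that $D=0$ once $t\ge\|MB\|_{\mathrm{op}}$. ■

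**Lemma A.2** (Gaussian limits). *We have $Z_n\xrightarrow{d}Z$. If $\check A_n=O_P(1)$, then $Z_n^*=O_P(1)$. If $\check A_n\xrightarrow{P}A$, then $Z_n^*\xrightarrow{d_*}Z$.*

*Proof.* The first claim is Lyapunov's theorem. Next,
$$C_nZ_n^*=n^{-1/2}\sum_i\xi_iX_i^\top E_i-\Big(n^{-1/2}\sum_i\xi_iX_i^\top X_i\Big)(\check A_n-A),$$
and the factor in large parentheses is $O_P(1)$ by (C.2).

The first term has conditional covariance $n^{-1}\sum_i(E_i^\top E_i)\otimes(X_i^\top X_i)$. By the inequality of von Bahr and Esseen (1965), each centered entry of this matrix has absolute moment of order $3/2$ bounded by $O(n^{-3/2}\sum_i\|X_i\|^3)=o(1)$. Hence the covariance tends in probability to $\sigma^2I_T\otimes C$. The conditional Lyapunov sum $n^{-3/2}\mathbf E|\xi_1|^3\sum_i\|X_i\|^3\|E_i\|^3$ has mean $o(1)$. Lyapunov's theorem, applied conditionally, completes the proof. ■

## APPENDIX B. EXPANSIONS OF THE NNP MAP AND RELATED LEMMAS

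Every subsequence of a non-random penalty sequence has a further subsequence in one of three regimes:

- (I) $s_n\to s\in[0,\infty)$;
- (II) $s_n\to\infty$ and $t_n\to0$;
- (III) $t_n\to t_0\in(0,\infty]$.

For regime (I), let $\mathcal K=sC^{-1}\{N\in\mathcal N_A:\|N\|_{\mathrm{op}}\le1\}\subset\mathcal T^\perp$. Let $\Pi$ be the nearest point map onto $\mathcal K$ in $\|\cdot\|_C$, so that $\Pi=\Pi\circ\mathcal P^\perp$. Define
$$\eta_\theta(z)=z-s\Delta-\Pi(\theta+z),\qquad\mu_\theta=\mathcal L(\eta_\theta(Z)).$$
The law $\mu_\theta$ is continuous in $\theta$ and depends only on $\mathcal P^\perp\theta$.

**Lemma B.1** (Limits in regime (I)). *We have $R_n\xrightarrow{d}\eta_0(Z)$. If $\theta_n:=\sqrt n(\check A_n-A)=O_P(1)$, then $\rho(\mathcal L_*(R_n^*),\mu_{\theta_n})\xrightarrow{P}0$.*

*Proof.* The matrix $f_n(z)=\sqrt n\{F_{t_n,C_n}(A+n^{-1/2}z)-A\}$ minimizes
$$H\mapsto\tfrac12\|H-z\|_{C_n}^2+s_n\sqrt n\big(\|A+n^{-1/2}H\|_*-\|A\|_*\big).$$
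The last term tends to $s\max\{\operatorname{tr}(G^\top H):G\in\partial\|A\|_*\}$. By (A.1), this is the support function of $s\Delta+\mathcal K$ for $\langle\cdot,\cdot\rangle_C$.

By Moreau's decomposition, the limiting criterion is minimized at $z$ minus its projection onto $s\Delta+\mathcal K$. Since $\Delta\in\mathcal T$, this point is $\eta_0(z)$. The convexity lemma gives $f_n(z_n)\to\eta_0(z)$ whenever $z_n\to z$, so $f_n\to\eta_0$ locally uniformly.

By (A.2), $R_n=\eta_0(Z_n)+o_P(1)$ and
$$R_n^*=f_n(\theta_n+Z_n^*)-\theta_n=\eta_{\theta_n}(Z_n^*)+o_P(1).$$
The maps $\eta_\theta$ have a common Lipschitz constant, so Lemma A.2 gives both claims. ■

**Lemma B.2** (Spurious rank enlarges the radius). *The variable $\|\eta_\theta(Z)\|_C$ has a continuous distribution function and a unique $(1-\alpha)$ quantile $q(\theta)>0$, which is continuous in $\theta$. If $s>0$ and $\theta\notin\mathcal T$, then $q(\theta)>q(0)$.*

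*Proof.* Put $y=\mathcal P^\perp Z$ and $d_\theta(y)=\|y-\Pi(\theta+y)\|_C$. Let $\mathcal H$ be the distribution function of $\|\mathcal PZ-s\Delta\|_C^2$. It is continuous, and strictly increasing on $[0,\infty)$. By orthogonality and independence, for $x\geq0$,
$$\mathbf P(\|\eta_\theta(Z)\|_C\le x)=\mathbf E\,\mathcal H\big(x^2-d_\theta(y)^2\big). \tag{B.1}$$
This is continuous in $(x,\theta)$ and strictly increasing in $x$ wherever it is positive. The first assertion follows.

Since $\Pi(\theta+y)\in\mathcal K$, we have
$$d_\theta(y)\ge\operatorname{dist}(y,\mathcal K)=d_0(y).$$
If $s>0$, then with positive probability $y$ lies in the interior of $\mathcal K$ relative to $\mathcal T^\perp$. For such $y$ we have $d_0(y)=0$, whereas $\Pi(\theta+y)=y$ forces $\mathcal P^\perp\theta=0$. Hence for $\theta\notin\mathcal T$ and every $x>0$, the quantity (B.1) is strictly smaller than its value at $\theta=0$. ■

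We turn to regime (II).

**Lemma B.3** (A smooth branch). *There is a smooth map $(t,M,B)\mapsto\Psi(t,M,B)\in\mathcal M$, defined near $(0,C,A)$, with $\Psi(0,C,A)=A$ and $\partial_B\Psi(0,C,A)=\mathcal P$. Put $\beta(t,M,B)=M^{-1}\operatorname{pol}(\Psi(t,M,B))$. For some $c_0>0$ and all $(t,M,B)$ near $(0,C,A)$ with $t\geq0$ and $B\in\mathcal M$,*
$$\Psi(t,M,B)=B-t\beta(t,M,B), \tag{B.2}$$
$$F_{t,M}(B+H)=\Psi(t,M,B+H)\quad\text{whenever }\|H\|_F\le c_0t. \tag{B.3}$$

*Proof.* The pairs $(D,N)$ with $D\in\mathcal M$ and $N\in\mathcal N_D$ form the normal bundle of $\mathcal M$, a manifold of dimension $pT$. On it consider the equation
$$D+M^{-1}\{t\operatorname{pol}(D)+N\}=B. \tag{B.4}$$
At $(t,M,B)=(0,C,A)$ it has the solution $(A,0)$. The derivative in $(D,N)$ there is $(H,N')\mapsto H+C^{-1}N'$, an isomorphism from $\mathcal T\times\mathcal N_A$ onto $\mathcal T\oplus\mathcal T^\perp$. The implicit function theorem gives a locally unique smooth solution $(\Psi,N)(t,M,B)$, with $\partial_B\Psi(0,C,A)=\mathcal P$.

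The map $D\mapsto D+tM^{-1}\operatorname{pol}(D)$ does not enlarge the row space. For small $t$ it therefore sends a neighborhood of $A$ in $\mathcal M$ into $\mathcal M$, and at $t=0$ it is the identity. The implicit function theorem on $\mathcal M$ now shows that (B.4) has a nearby solution with $N=0$ whenever $B\in\mathcal M$. By uniqueness, $N(t,M,B)=0$ for such $B$, which gives (B.2).

Since $N$ is locally Lipschitz, $\|N(t,M,B+H)\|_{\mathrm{op}}\le\|H\|_F/c_0$ for some $c_0>0$. If this is at most $t$, then (B.4) is the optimality condition of Lemma A.1(i). This proves (B.3). ■

**Lemma B.4** (Rotation of the polar factor). *For $(t,M)$ near $(0,C)$,*
$$\partial_B\beta(0,M,A)[M^{-1}UV^\top]=\Gamma(M), \tag{B.5}$$
*and, uniformly,*
$$g(t,M):=\beta(t,M,A)-\beta\big(t,M,\Psi(t,M,A)\big)=t\,\Gamma(M)+O\big(t^2\|\Gamma(M)\|_F\big). \tag{B.6}$$

*Proof.* Put $\Omega=U^\top M^{-1}U$ and $J=QM^{-1}U$. Then
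$$A+xM^{-1}UV^\top=\{U(\Sigma+x\Omega)+xJ\}V^\top,$$
which lies in $\mathcal M$ for small $x$. The matrix in braces has Gram matrix $(\Sigma+x\Omega)^2+x^2J^\top J$. Because $\Omega$ is symmetric, the positive square root of this matrix is $\Sigma+x\Omega+O(x^2)$. Hence
$$\operatorname{pol}(A+xM^{-1}UV^\top)=UV^\top+xJ\Sigma^{-1}V^\top+O(x^2).$$
Since $\beta(0,M,\cdot)=M^{-1}\operatorname{pol}(\cdot)$ on $\mathcal M$, we obtain (B.5).

By (B.2), $\partial_t\Psi(0,M,A)=-M^{-1}UV^\top$. Thus $g(0,M)=0$ and $\partial_tg(0,M)=\Gamma(M)$. If $\Gamma\ne0$, then (B.6) is Taylor's theorem.

If $\Gamma=0$, define $M_0$ by $M_0^{-1}=M^{-1}-JU^\top-UJ^\top$. As $J=M\Gamma(M)V\Sigma$, we have $\|M-M_0\|_F=O(\|\Gamma(M)\|_F)$. Also $M_0^{-1}U=U\Omega$. For small $t$, the matrices $D_k=U(\Sigma-kt\Omega)V^\top$, $k=0,1,2$, all have polar factor $UV^\top$. By (B.4), $\Psi(t,M_0,D_k)=D_{k+1}$ for $k=0,1$, and so $g(\cdot,M_0)\equiv0$. Therefore
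$$\partial_t^2g(t,M)=\partial_t^2g(t,M)-\partial_t^2g(t,M_0)=O(\|\Gamma(M)\|_F),$$
and Taylor's theorem again gives (B.6). ■

**Lemma B.5** (Expansions in regime (II)). *Let $\lambda_n$ be a possibly data dependent penalty with $s_n\xrightarrow{P}\infty$ and $t_n\xrightarrow{P}0$. Write $\beta_n=\beta(t_n,C_n,\cdot)$. Then $\tilde A_n=\tilde A_n^{(\mathrm{thr})}\in\mathcal M$ w.h.p. For every center with $\check A_n\xrightarrow{P}A$ and $\check A_n\in\mathcal M$ w.h.p.,*
$$R_n=-s_n\beta_n(A)+\mathcal PZ_n+o_P(1),\qquad R_n^*=-s_n\beta_n(\check A_n)+\mathcal PZ_n^*+o_P(1). \tag{B.7}$$
*Put $S_n=s_n\{\beta_n(A)-\beta_n(\check A_n)\}$. If $\check A_n-A=O_P(n^{-1/2})$, then $S_n=o_P(1)$. If $\check A_n=\tilde A_n$, then*
$$S_n=\ell_n\big\{\Gamma(C_n)+o_P(1)\|\Gamma(C_n)\|_F\big\}+o_P(1). \tag{B.8}$$

*Proof.* Both perturbations in (A.2) are $O_P(n^{-1/2})=o_P(t_n)$. So (B.3) applies w.h.p., and $F$ may be replaced by $\Psi$. Expanding $\Psi$ in its last argument and using (B.2) gives (B.7). In particular, $\tilde A_n$ is consistent and has rank $r$ w.h.p. Since $a_n\to0$, thresholding leaves it unchanged w.h.p.

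As $\beta$ is locally Lipschitz, a change of $O_P(n^{-1/2})$ in the argument changes $s_n\beta_n$ by $O_P(t_n)=o_P(1)$. This proves the first claim about $S_n$. Since $\tilde A_n=\Psi(t_n,C_n,A)+O_P(n^{-1/2})$, it also gives $S_n=s_ng(t_n,C_n)+o_P(1)$ for the center $\tilde A_n$. Now apply (B.6). ■

**Lemma B.6** (Coverage in regime (II)). *In the setting of Lemma B.5:*

*(a) $A\in\mathcal E_n$ if and only if*
$$-\delta^{-1}\langle\Delta,Z_n\rangle_C+\big\langle\delta^{-1}\Delta+o_P(1),S_n\big\rangle_C\le\sigma z_{1-\alpha}+o_P(1).$$

*(b) $\sqrt n\,\mathrm{length}(\mathcal I_n)\xrightarrow{P}2\tau_\phi z_{1-\alpha/2}$, and $\phi(A)\in\mathcal I_n$ if and only if*
$$\big|D\phi(A)[\mathcal PZ_n]-S_n^\phi+o_P(1)\big|\le\tau_\phi z_{1-\alpha/2}+o_P(1).$$
*Here $S_n^\phi=o_P(1)$ if $\check A_n-A=O_P(n^{-1/2})$, and $S_n^\phi=\ell_n\{m_\phi+o_P(1)\}$ if $\check A_n=\tilde A_n$.*

*Proof.* (a) Both $\beta_n(A)$ and $\beta_n(\check A_n)$ tend in probability to $\Delta\in\mathcal T$. Since $s_n\xrightarrow{P}\infty$, expanding the norm in (B.7) gives
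$$\|R_n\|_{C_n}=s_n\|\beta_n(A)\|_{C_n}-\delta^{-1}\langle\Delta,Z_n\rangle_C+o_P(1).$$
The same expansion holds for $R_n^*$, with $\check A_n$ and $Z_n^*$ in place of $A$ and $Z_n$. As $\delta^{-1}\langle\Delta,Z\rangle_C\sim N(0,\sigma^2)$, we get
$$c_n^*=s_n\|\beta_n(\check A_n)\|_{C_n}+\sigma z_{1-\alpha}+o_P(1).$$
Subtract the two displays, and use the identity $\|b\|-\|b'\|=\langle b+b',b-b'\rangle/(\|b\|+\|b'\|)$.

(b) With $\beta=\beta(t,M,B)$, define the continuously differentiable function
$$w(t,M,B)=\int_0^1D\phi(B-xt\beta)[\beta]\,dx,$$
so that $\phi(B-t\beta)-\phi(B)=-tw$. Write $w_n=w(t_n,C_n,\cdot)$. By (B.7),
$$\sqrt n\{\phi(\tilde A_n)-\phi(A)\}=-s_nw_n(A)+D\phi(A)[\mathcal PZ_n]+o_P(1).$$
The Bootstrap analogue gives $q_a^*=-s_nw_n(\check A_n)+\tau_\phi z_a+o_P(1)$. This proves the length and coverage assertions, with $S_n^\phi=s_n\{w_n(A)-w_n(\check A_n)\}$.

If $\check A_n-A=O_P(n^{-1/2})$, then $S_n^\phi=O_P(t_n)$. For the center $\tilde A_n$ we have $A-\tilde A_n=t_n\{\Delta+o_P(1)\}$. Moreover, $w(0,C,B)=D\phi(B)[\beta(0,C,B)]$, so (B.5) gives $\partial_Bw(0,C,A)[\Delta]=m_\phi$. The mean value theorem completes the proof. ■

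**Lemma B.7** (Strict contraction in regime (III)). *Let $\Gamma\ne0$ and $t_0\in(0,\infty]$. Put $B_1=F_{t_0,C}(A)$ and $B_2=F_{t_0,C}(B_1)$. Then $\|B_2-B_1\|_C<\|B_1-A\|_C$.*

*Proof.* The case $t_0=\infty$ is immediate. For finite $t_0$, suppose the inequality fails. By Lemma A.1(i) and (ii),
$$A-B_1=B_1-B_2=t_0C^{-1}G\quad\text{with }G\in\partial\|B_1\|_*\cap\partial\|B_2\|_*.$$
By Lemma A.1(iii), the rows of $G$ lie in the row space of $B_1$. Hence (A.1) forces $G=\operatorname{pol}(B_1)$.

Let $\mathcal U$ be the common column space of $G$ and $B_1$. Since $G\in\partial\|B_2\|_*$, the columns of $B_2$ also lie in $\mathcal U$. So $C^{-1}\mathcal U$, which is the column space of $B_1-B_2$, is contained in $\mathcal U$. The columns of $A=2B_1-B_2$ lie in $\mathcal U$, and $\dim\mathcal U\le r$ by Lemma A.1(iii). Thus $\mathcal U$ is the column space of $A$. Its invariance contradicts $\Gamma\ne0$. ■

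## APPENDIX C. PROOF OF MAIN RESULTS

C.1. **Proof of Theorem 3.1.** It suffices to argue along subsequences in each regime.

**Regime (I).** Here $\ell_n\to0$. Suppose a center has rank $r$ w.h.p. and satisfies $\theta_n=O_P(1)$. Then $\mathcal P^\perp\theta_n=o_P(1)$, because $\mathcal T$ is tangent to $\mathcal M$. By Lemma B.1, the corresponding PB is consistent. The center $\tilde A_n^{(\mathrm{thr})}$ has both properties, by Weyl's inequality, $R_n=O_P(1)$ and the conditions on $a_n$.

For the naive PB we have $\theta_n=R_n$, and so
$$\rho(\mathcal L_*(R_n^*),\mathcal L(R_n))\xrightarrow{d}\rho(\mu_{\eta_0(Z)},\mu_0).$$
If $s=0$, the limit vanishes. If $s>0$, then $\eta_0(Z)\notin\mathcal T$ on the event $\{\mathcal P^\perp Z\notin\mathcal K\}$, which has positive probability by (C.4). On this event the limit is positive, by Lemma B.2.

**Regime (II).** The two centers coincide w.h.p. By (B.7) and the translation invariance of $\rho$,
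$$\rho(\mathcal L_*(R_n^*),\mathcal L(R_n))=\rho\big(\mathcal L(\mathcal PZ+x),\mathcal L(\mathcal PZ)\big)\big|_{x=S_n}+o_P(1). \tag{C.1}$$
This tends to zero in probability if and only if $S_n\xrightarrow{P}0$. By (B.8), that is equivalent to $\ell_n\Gamma(C_n)\to0$, which proves (a). Part (c) follows from (B.7) and (B.8), with $b_n=-s_n\beta_n(A)$.

**Regime (III).** Let $\Gamma\ne0$. Thresholding changes a matrix by at most $a_n$ in operator norm. By Lemmas A.1(iv) and A.2, both versions therefore satisfy
$$n^{-1/2}R_n\xrightarrow{P}B_1-A,\qquad n^{-1/2}R_n^*\xrightarrow{P}B_2-B_1. \tag{C.2}$$
The limits differ by Lemma B.7, so both versions are inconsistent. This proves (b). ■

C.2. **Proof of Theorem 3.2.** In regime (I), Lemmas B.1 and B.2 and the tightness of $\theta_n$ give $c_n^*=q(\theta_n)+o_P(1)$. If $s=0$ or $\mathcal P^\perp\theta_n=o_P(1)$, then $c_n^*\xrightarrow{P}q(0)$ and the coverage tends to $1-\alpha$.

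For the naive PB with $s>0$,
$$\|R_n\|_{C_n}-c_n^*\xrightarrow{d}\|\eta_0(Z)\|_C-q(y-\Pi(y)),\qquad y=\mathcal P^\perp Z.$$
Conditioning on $y$ shows that this limit has no atom. The coverage therefore tends to
$$\mathbf E\,\mathcal H\big(q(y-\Pi(y))^2-d_0(y)^2\big)>\mathbf E\,\mathcal H\big(q(0)^2-d_0(y)^2\big)=1-\alpha .$$
Indeed, by Lemma B.2 the first integrand is never smaller than the second. It is strictly larger on $\{0<d_0(y)<q(0)\}$, an event of positive probability.

In regime (II), (B.8) shows that the second term in Lemma B.6(a) equals $\ell_n\{\gamma/\delta+o_P(1)\}+o_P(1)$. The first term is asymptotically $N(0,\sigma^2)$. This gives the last three rows in that regime. In regime (III), the limits (C.2) and Lemma B.7 give $\|R_n\|_{C_n}>c_n^*$ w.h.p. The final assertion follows by passing to subsequences. ■

C.3. **Proof of Theorem 3.3.** Part (a) follows from Lemmas A.2 and B.6(b).

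For (b), we have $D\phi(A)[H]=u_j^\top Hv_j=\langle C^{-1}u_jv_j^\top,H\rangle_C$. Since $C^{-1}u_jv_j^\top\in\mathcal T$, the formula for $\tau_\phi^2$ follows.

Take $\Omega$ and $J$ as in Lemma B.4 with $M=C$, and put
$$b=(J^\top J)_{jj}=\sum_{k>r}(u_k^\top C^{-1}u_j)^2.$$
Then $D\phi(A)[\Gamma]=b/\sigma_j$. Next, $\sigma_j(A+x\Delta)^2$ is a simple eigenvalue of $(\Sigma+x\Omega)^2+x^2J^\top J$. By the second order perturbation formula, it equals
$$\sigma_j^2+2x\sigma_j\Omega_{jj}+x^2\Big\{\sum_{k\le r}\Omega_{jk}^2+b+\sum_{k\le r,\,k\ne j}\frac{(\sigma_j+\sigma_k)^2\Omega_{jk}^2}{\sigma_j^2-\sigma_k^2}\Big\}+O(x^3).$$
Taking the square root gives
$$D^2\phi(A)[\Delta,\Delta]=\frac b{\sigma_j}+2\sum_{k\le r,\,k\ne j}\frac{\Omega_{jk}^2}{\sigma_j-\sigma_k}.$$
Adding $b/\sigma_j$ yields the stated value of $m_\phi$. ■

C.4. **Proof of Theorem 4.1.** Parametrize the penalty by $t=\lambda/(2n)$. The upper end of its range tends in probability to $\|CA\|_{\mathrm{op}}>0$. Put $\nu=K/(K-1)$, and let $C_{(k)}$ and $C_{(-k)}$ be the normalized Gram matrices of fold $k$ and of its complement.

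**Step 1: the cross-validation curve.** Define
$$e_k=n_0^{-1}\sum_{i\in I_k}\|E_i\|^2,\qquad \zeta_k=C_{(k)}^{-1}n_0^{-1}\sum_{i\in I_k}X_i^\top E_i=O_P(n^{-1/2}),$$
and $D_k(t)=\tilde A_{n,-k}(2nt)-A$. Completing the square,
$$\mathrm{CV}_k=e_k+\|D_k(t)-\zeta_k\|_{C_{(k)}}^2-\|\zeta_k\|_{C_{(k)}}^2 .$$
Thus $\mathrm{CV}$ differs from $L(t)^2:=K^{-1}\sum_k\|D_k(t)-\zeta_k\|^2_{C_{(k)}}$ by a term free of $t$.

Define the noiseless counterparts
$$\bar D_k(t)=F_{\nu t,C_{(-k)}}(A)-A,\qquad L_0(t)^2=K^{-1}\sum_k\|\bar D_k(t)\|^2_{C_{(k)}}.$$
By Lemma A.1(ii), $\sup_t|L(t)-L_0(t)|=O_P(n^{-1/2})$.

At the minimizer we have $L(t_{\min})\le L(0)=O_P(n^{-1/2})$. Hence $\mathrm{CV}_k(\lambda_{\min})=e_k+O_P(n^{-1})$. Consequently $t_n$ is the largest $t$ with $L(t)^2\le h_n$, where
$$h_n=\omega\operatorname{sd}(e_1,\dots,e_K)+O_P(n^{-1})=o_P(1).$$

**Step 2: the selected penalty.** By Lemma A.1(i), either $\bar D_k(t)=-A$ or $\|C_{(-k)}\bar D_k(t)\|_{\mathrm{op}}=\nu t$. So $L_0(t)\ge c\min(t,1)$ for some $c>0$ and all large $n$. It follows that $t_n\xrightarrow{P}0$. In particular $t_n$ is below the upper end of the range w.h.p., and continuity then gives $L(t_n)^2=h_n$.

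By (B.2) and (B.3), $L_0(t_n)=\nu t_n\{\delta+o_P(1)\}$. Multiplying by $n^{1/4}$, we obtain
$$\nu\{\delta+o_P(1)\}\,\ell_n^{1/2}=\big\{\omega\sqrt n\operatorname{sd}(e_1,\dots,e_K)\big\}^{1/2}+o_P(1). \tag{C.3}$$

**Step 3: finite $\kappa$.** The variables $\sqrt{n_0}(e_k-T\sigma^2)$ are independent and asymptotically $N(0,T\kappa^2)$. Thus (C.3) gives $\ell_n\xrightarrow{d}\Lambda$.

Let $\bar e$ be the average of the $e_k$. The covariance between the $(a,b)$ entry of $n^{-1/2}X^\top E$ and $\sqrt{n_0}(e_k-\bar e)$ equals
$$K^{-1/2}\,\mathbf E(\varepsilon_{11}^3)\Big(n_0^{-1}\sum_{i\in I_k}X_{ia}-n^{-1}\sum_{i=1}^nX_{ia}\Big),$$
which tends to zero by condition (C.5). Every coordinate satisfies Lindeberg's condition. The multivariate central limit theorem therefore gives $(Z_n,\ell_n)\xrightarrow{d}(Z,\Lambda)$, with $Z$ and $\Lambda$ independent.

**Step 4: infinite $\kappa$.** Now $\sqrt{n_0}(e_1-e_2)$ has the law of $n_0^{-1/2}\sum_{i\le n_0}\vartheta_i$, where the $\vartheta_i$ are i.i.d., symmetric and of infinite variance. Fix a large $b$, and condition on all the $|\vartheta_i|$ and on the signs of those with $|\vartheta_i|>b$.

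The remaining terms form a Rademacher sum with bounded weights. After normalization, it is almost surely asymptotically $N(0,v_b)$, where $v_b=\mathbf E\,\vartheta_1^2\mathbf 1\{|\vartheta_1|\le b\}$. This convergence is uniform over intervals. Hence, for every $x>0$,
$$\limsup_n\mathbf P\big(\sqrt{n_0}\,|e_1-e_2|\le x\big)\le 2x(2\pi v_b)^{-1/2}.$$
Letting $b\to\infty$ gives $\sqrt n\operatorname{sd}(e_1,\dots,e_K)\xrightarrow{P}\infty$. By (C.3), $\ell_n\xrightarrow{P}\infty$.

**Step 5: coverage.** In both cases $s_n=n^{1/4}\ell_n^{1/2}\xrightarrow{P}\infty$, so Lemmas B.5 and B.6 apply. Up to $o_P(1)$, the shifts in Lemma B.6 are $\ell_n\{\gamma/\delta+o_P(1)\}$ and $\ell_n\{m_\phi+o_P(1)\}$. The joint limit in Step 3 gives (a), and Step 4 gives (b). ■

C.5. **Proof of Proposition 5.1.** Pass to a subsequence on which $\ell_n$ is bounded away from zero. It lies in regime (II). The center is consistent, and w.h.p. it has rank $r$ and satisfies $\operatorname{pol}(\check A_n)=\operatorname{pol}(\tilde A_n)$.

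Suppose PB is consistent, and put $t_n^*=\lambda_n^*/(2n)$. Since $R_n/s_n\xrightarrow{P}-\Delta$, we also have $R_n^*/s_n\xrightarrow{P}-\Delta$. In particular, $\check A_n^*\xrightarrow{P}A\ne0$. Lemma A.1(i) then gives, w.h.p.,
$$t_n^*/t_n=s_n^{-1}\|C_n(Z_n^*-R_n^*)\|_{\mathrm{op}}\xrightarrow{P}\|C\Delta\|_{\mathrm{op}}=1 .$$
So the second expansion in (B.7) holds with $t_n^*$ in place of $t_n$. As in Section C.1, consistency requires
$$S_n':=\sqrt n\big\{t_n\beta(t_n,C_n,A)-t_n^*\beta(t_n^*,C_n,\check A_n)\big\}\xrightarrow{P}0 .$$

The difference $\beta(t,C_n,\tilde A_n)-\beta(t,C_n,\check A_n)$ vanishes at $t=0$, and its $t$-derivative is $o_P(1)$ uniformly on $[0,t_n]$. At $t_n$ it is therefore $o_P(t_n)$. Combining this with (B.8) and the mean value theorem for $t\mapsto t\beta(t,C_n,\check A_n)$, we get
$$S_n'=\ell_n\{\Gamma+o_P(1)\}+\sqrt n(t_n-t_n^*)\{\Delta+o_P(1)\}.$$
The matrices $\Gamma$ and $\Delta$ are linearly independent, because $U^\top C\Gamma=0$, $U^\top C\Delta=V^\top$ and $\Gamma\ne0$. Hence $\|S_n'\|_F\ge c\,\ell_n$ w.h.p. for some $c>0$, a contradiction. ■

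C.6. **Proof of Theorem 5.1.** By Lemma A.2 and Weyl's inequality, $\hat A_n^{(\mathrm{thr})}$ has rank $r$ w.h.p., and $\hat A_n^{(\mathrm{thr})}-A=O_P(n^{-1/2})$. In regime (I), Sections C.1 and C.2 establish consistency and exact limiting coverage for every such center.

In regime (II), and for the data dependent penalties of part (b), Lemmas B.5 and B.6 give $S_n=o_P(1)$ and $S_n^\phi=o_P(1)$. For non-random penalties, consistency follows from display (C.1). The assertions on coverage and length follow from Lemma B.6. ■
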